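# When do the active index sets at the boundary force calmness?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henrion and Outrata derived calmness of a smooth inequality system from the Abadie condition and a test on the index sets that are active at nearby boundary points. We determine how far such a criterion can be improved, for finite and semi-infinite systems that are $\mathcal C^1$ in the variable. Unless the linearized cone is a line, the best criterion using their data is obtained by replacing a convex hull with its relative interior and adding a Slater-type requirement. Whenever this criterion fails, there is a non-calm system with the same data. If the linearized cone is a line, the best criterion is undecidable, already for finitely many inequalities in three variables. We also give a counterexample to the original criterion for unions of polyhedra.

**Key words.** Calmness – error bounds – active index sets – semi-infinite systems – undecidability

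## 1. Introduction

Let $T$ be a compact metric space. By a *system* we mean a function $g:\mathbb R^n\times T\to\mathbb R$ such that $g$ and $\nabla_xg$ are continuous and $\max_t g(0,t)=0$. For finite $T$, this is a finite system of $\mathcal C^1$ inequalities with reference point $0$. Put

$$M(y):=\{x\mid g(x,t)+y(t)\le0\ \ \forall t\in T\}\quad(y\in\mathcal C(T)),\qquad F:=M(0),\qquad f(x):=\max_t g(x,t).$$

The system is called *calm* if $M$ is calm at $(0,0)$. Equivalently ([6, Section 1]), for some $\kappa>0$,

$$d_F(x)\le\kappa f_+(x)\quad\text{for all $x$ near }0,\tag{1}$$

where $f_+:=\max\{f,0\}$. Write

$$a_t:=\nabla_xg(0,t),\qquad I(x):=\{t\mid g(x,t)=0\},\qquad D(S):=\operatorname{conv}\{a_t\mid t\in S\},$$

and let $L:=\{h\mid\langle a_t,h\rangle\le0\ \forall t\in I(0)\}$ be the linearized cone. Henrion and Outrata [6] introduced the family

$$\mathcal J:=\{S\mid\exists\, z_k\to0,\ z_k\in(\operatorname{bd}F)\setminus\{0\}:\ I(z_k)\to S\},$$

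where convergence refers to the Hausdorff metric on compact subsets of $T$. They proved calmness under the conditions

$$T_F(0)=L\qquad\text{and}\qquad0\notin D(S)\quad\forall S\in\mathcal J.\tag{2}$$

The first of these is the Abadie constraint qualification (ACQ). The finite case is [6, Theorem 3]. The semi-infinite case, with additional smoothness, is [6, Theorem 4]; the uniform bound assumed there is automatic because $\mathcal J$ is compact.

Later sufficient conditions include quasi-normality [11], constant rank of the subspace component [1], and directional conditions ([2], [5]). Exact characterizations are also known. Calmness is equivalent to $0\notin D(S)$ for all limits $S$ of the sets of maximizing indices at *infeasible* points. This goes back to Klatte and Kummer ([7], [8]) for finite $T$, and to Li, Meng and Yang [10] for compact $T$; see [3], [4] for the associated moduli. Zheng and Ng [14] characterize calmness of subsmooth multifunctions by uniform estimates involving the normal cones at nearby feasible points. These characterizations use more information than (2), and they do not say what $\mathcal J$ itself can decide.

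To make this question precise, call

$$\big(g(0,\cdot),\ (a_t)_{t\in T},\ T_F(0),\ \mathcal J\big)$$

the *data* of $g$. The data *force calmness* if every system with these data is calm. This is the weakest sufficient condition for calmness that can be stated in terms of the data.

Our aim is to identify this condition. If $L$ is not a line, the data force calmness exactly when

- **(A)** $T_F(0)=L$;
- **(B)** $0\notin\operatorname{ri}D(S)$ for every $S\in\mathcal J$;
- **(C)** $0\notin D(S)$ for at least one $S\in\mathcal J$, or there is no $S\in\mathcal J$ with $D(S)\subseteq L^\perp$.

So the test in (2) is needed for at most one index set. For all others, the origin may lie on the relative boundary of $D(S)$. If $L$ is a line, (A)–(C) remain necessary, but no algorithm recognizes the data that force calmness.

Section 3 contains the criterion and the constructions proving its optimality. Section 4 treats the exceptional case and shows that the analogue of (2) for unions of polyhedra, [6, Theorem 2], does not hold as stated.

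## 2. Notation

The norm $\|\cdot\|$ is Euclidean, $\mathbb B(x,r)$ is a closed ball, $d_A$ is the distance to $A$, $T_A(x)$ is the contingent cone, and "ri" denotes the relative interior. A *line* is a one-dimensional subspace. We put

$$G:=\operatorname{cl}\operatorname{int}F.$$

The nonempty compact subsets of $T$ form a compact space in the Hausdorff metric. By a diagonal argument, $\mathcal J$ is closed in this space. If $T$ is finite, then $I(z)\in\mathcal J$ for every boundary point $z\ne0$ of $F$ close enough to $0$.

The quantity $\varepsilon(r):=\max\{\|\nabla_xg(x,t)-a_t\|\mid\|x\|\le r,\ t\in T\}$ tends to $0$ with $r$, and

$$|g(x',t)-g(x,t)-\langle a_t,x'-x\rangle|\le\varepsilon(r)\|x'-x\|\qquad\forall x,x'\in\mathbb B(0,r),\ t\in T.\tag{3}$$

Danskin's formula reads

$$f(x)=\max_{t\in I(0)}\langle a_t,x\rangle+o(\|x\|).\tag{4}$$

It shows that $T_F(0)\subseteq L$, that $f_+(x)=o(\|x\|)$ on $L$, and hence that calmness implies (A).

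We shall use Whitney's theorem that every closed subset of $\mathbb R^n$ is the zero set of a nonnegative $\mathcal C^\infty$ function ([9, Theorem 2.29]). The gradient of such a function vanishes on its zero set. Finally, we fix a $\mathcal C^\infty$ function $\chi:\mathbb R^n\to[0,1]$ that equals $1$ on $\mathbb B(0,1/2)$ and has support in the open unit ball.

## 3. Characterization of the data that force calmness

We begin with four elementary observations.

**Lemma 1.**

1. *Let $z\in F$, $\|z\|<r$, $\|e\|=1$ and $\eta\ge0$. Suppose that $\langle a_t,e\rangle\le\eta$ on an open set $O\supseteq I(z)$. Then, on every sufficiently small open ball $U$ around $z$, one has $I(x)\subseteq O$ and*
$$f_+(x+se)\le f_+(x)+(\eta+\varepsilon(r))s\qquad(s\ge0;\ x,\ x+se\in U).$$
2. *Let $z_k\to0$, $z_k\in(\operatorname{bd}F)\setminus\{0\}$, $I(z_k)\to S$ and $z_k/\|z_k\|\to h$. Then $S\subseteq I(0)$, $h\in L$, and $\langle a_t,h\rangle=0$ for all $t\in S$.*
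3. *If $z_k\to0$, $z_k\in\operatorname{bd}F$, $I(z_k)\to S$ and $0\notin D(S)$, then $z_k\in G$ for large $k$.*
4. *If $F$ has isolated points $z_k\ne0$ with $z_k\to0$, then $g$ is not calm.*

*Proof.* 1. By compactness, $g<0$ on $U\times(T\setminus O)$ for small $U$. For $t\in O$, apply (3).

2. The first two assertions follow from continuity and (4). Given $t\in S$, choose $t_k\in I(z_k)$ with $t_k\to t$. As $g(0,t_k)\le0=g(z_k,t_k)$, (3) gives $\langle a_t,h\rangle\ge0$. The opposite inequality holds because $h\in L$.

3. By separation, there are a unit vector $e$, some $\eta>0$ and an open $O\supseteq S$ on which $\langle a_t,e\rangle<-\eta$. For large $k$ we have $I(z_k)\subseteq O$, and (3) yields $f(z_k+se)<0$ for all small $s>0$.

4. Pass to a subsequence as in 2., and let $\eta>0$. For large $k$ and small $s>0$, part 1 gives $f_+(z_k+sh)\le2\eta s$, whereas $d_F(z_k+sh)=s$. Since $\eta$ is arbitrary, (1) fails. □

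### 3.1. A Slater-type criterion

We estimate the distance to $G$, which is at least the distance to $F$. For $z\in G$ let

$$\kappa(z):=\inf\{\kappa>0\mid d_G\le\kappa f_+\text{ near }z\}\in[0,\infty].$$

Note that $\kappa(z)=0$ on $\operatorname{int}F$. The next lemma is a form of the usual projection argument (compare [6], [10], [14]).

**Lemma 2.** *Let $x,z\in\mathbb B(0,r)$, where $z$ is a nearest point of $G$ to $x$. If $\kappa(z)<K$ and $4K\varepsilon(r)\le1$, then $d_G(x)\le2Kf_+(x)$.*

*Proof.* Put $x_s:=z+s(x-z)$ for $s\in[0,1]$. Two applications of (3) give

$$g(x_s,t)\le(1-s)g(z,t)+sg(x,t)+2s\varepsilon(r)\|x-z\|.$$

Hence, for small $s>0$,

$$s\|x-z\|=d_G(x_s)\le Kf_+(x_s)\le Ksf_+(x)+\tfrac12s\|x-z\|.\qquad\square$$

The main step is the following. Suppose that the points with a large constant lie on a Lipschitz hypersurface, and that one can move away from this hypersurface with little increase of $f_+$. Then the constant is bounded at those points too.

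**Lemma 3.** *Let $K\ge1$, $\|e\|=1$ and $\langle a,e\rangle=-2c<0$. Put $\ell:=\|a\|+c$ and $\varepsilon_0:=c/(4K\ell)$, and let $\varepsilon(r)\le\varepsilon_0$. Let $U\subseteq\mathbb B(0,r)$ be an open ball with center $z\in G$, and put $\Sigma:=\{z'\in G\cap U\mid\kappa(z')\ge K\}$. Assume that*

$$f_+(x+se)\le f_+(x)+\varepsilon_0s\qquad(s\ge0;\ x,\ x+se\in U),\tag{5}$$

$$f(x)\ge\langle a,x-z'\rangle-c\|x-z'\|\qquad(x\in U,\ z'\in\Sigma).\tag{6}$$

*Then $\kappa(z)\le2K+4(1+2K\ell)/c$.*

*Proof.* We may assume that $z\in\Sigma$. The function

$$u(x):=\sup_{z'\in\Sigma}\big(\langle a,x-z'\rangle-c\|x-z'\|\big)$$

is $\ell$-Lipschitz and satisfies $u(x+se)\le u(x)-cs$ for $s\ge0$. By (6), $u\le f$ on $U$, and therefore $u=0$ on $\Sigma$. Moreover,

$$u<0\quad\text{on }U\cap\operatorname{int}F,\tag{7}$$

because at such a point $u(x)+cs\le u(x-se)\le f(x-se)\le0$ for small $s>0$.

Let $U'$ be the open ball around $z$ with half the radius of $U$. Define

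$$\Phi:=u+2K\ell f_+,\qquad W:=\{x\in U'\mid\Phi(x)<0\},\qquad W_0:=\{x\in W\mid d_G(x)\le2Kf_+(x)\}.$$

We claim that

$$W_0=\{x\in W\mid u(x)+\ell d_G(x)<0\}.$$

The inclusion "$\subseteq$" is immediate. Let $x$ belong to the right-hand side, and let $z'$ be a nearest point of $G$ to $x$. Then $z'\in U$ and $u(z')<0$. Thus $z'\notin\Sigma$, and Lemma 2 gives $x\in W_0$. The two descriptions show that $W_0$ is both closed and open in $W$.

By (5),

$$\Phi(x+se)\le\Phi(x)-cs/2\qquad(s\ge0;\ x,\ x+se\in U).\tag{8}$$

Since $\Phi(z)=0$, there are $s_0>0$ and an open ball $B\subseteq U'$ around $z$ with $B+s_0e\subseteq W$. By (8), each $x\in W\cap B$ is joined within $W$ to the ball $B+s_0e$ by the segment $[x,x+s_0e]$. So $W\cap B$ lies in a single component of $W$. As $z\in G$, the ball $B$ meets $\operatorname{int}F$, and by (7) the points of this intersection belong to $W_0$. Consequently $W\cap B\subseteq W_0$.

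Now let $x$ be close to $z$, and let $s$ be slightly larger than $s(x):=2(1+2K\ell)f_+(x)/c$. From $\Phi(x)\le(1+2K\ell)f_+(x)$ and (8) we get $x+se\in W\cap B$. Hence

$$d_G(x)\le s+2K\big(f_+(x)+\varepsilon_0s\big)\le2s+2Kf_+(x).$$

Letting $s\downarrow s(x)$ completes the proof. □

**Theorem 1.** *Assume (B) and $0\in G$. If $L$ is a line, assume in addition that $T_G(0)=L$. Then $\kappa(0)<\infty$. In particular, $g$ is calm and $F$ coincides with $G$ near $0$.*

*Proof.* We first show that $\kappa$ is bounded on $G\setminus\{0\}$ near $0$. Suppose not. Let $\mathcal B$ be the family of all limits of $I(z_k)$ along sequences $z_k\to0$ in $G\setminus\{0\}$ with $\kappa(z_k)\to\infty$. Such points eventually lie in $\operatorname{bd}F$, so $\mathcal B$ is a nonempty subfamily of $\mathcal J$. It is closed by a diagonal argument.

The family $\mathcal B$ has an inclusion-minimal member $S$. Indeed, one may maximize the continuous function $S\mapsto\sum_j2^{-j}d_S(t_j)$ over $\mathcal B$, where $(t_j)$ is dense in $T$.

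By (B) and proper separation ([12, Theorem 11.3]), there are a unit vector $e$ and an index $t_0\in S$ such that

$$\langle a_t,e\rangle\le0\quad\forall t\in S,\qquad\langle a_{t_0},e\rangle=:-2c<0.$$

Put $a:=a_{t_0}$ and $N:=\{t\mid\|a_t-a\|<c/2\}$. There is some $K\ge1$ such that

$$z\in G,\quad0<\|z\|<1/K,\quad\kappa(z)\ge K,\quad I(z)\subseteq\{d_S<1/K\}\quad\Longrightarrow\quad I(z)\cap N\ne\emptyset.\tag{9}$$

Otherwise, letting $K\to\infty$ would produce a member of $\mathcal B$ contained in $S\setminus N$, contrary to minimality.

Define $\ell$ and $\varepsilon_0$ as in Lemma 3. Choose $r\in(0,1/K)$ with $\varepsilon(r)\le\frac12\min\{\varepsilon_0,c\}$, and put

$$O:=\{t\mid d_S(t)<1/K,\ \langle a_t,e\rangle<\varepsilon_0/2\}.$$

Let $(z_k)$ be a sequence witnessing $S\in\mathcal B$. For large $k$ we have $\|z_k\|<r$ and $I(z_k)\subseteq O$. Lemma 1.1 provides an open ball $U\subseteq\mathbb B(0,r)\setminus\{0\}$ around $z_k$ on which (5) holds and all active sets lie in $O$. By (9), each $z'\in\Sigma$ has an active index $t\in N$. Inequality (3) for this index gives (6). Lemma 3 now bounds $\kappa(z_k)$ independently of $k$, a contradiction.

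Thus there is some $K\ge1$ with $\kappa(z)<K$ for all $z\in G\setminus\{0\}$ near $0$. It remains to treat the origin.

Suppose first that $L$ is not a subspace. Choose a unit vector $e\in L$ with $-e\notin L$. Then $\langle a_{t_0},e\rangle=-2c<0$ for some $t_0\in I(0)$. Apply Lemma 3 with $z=0$, $a=a_{t_0}$ and a small ball $U$. Here (5) follows from Lemma 1.1, and (6) follows from (3) because $\Sigma\subseteq\{0\}$. Hence $\kappa(0)<\infty$.

Now let $L$ be a subspace. By Lemma 2, every $x$ near $0$ satisfies

$$d_G(x)=\|x\|\qquad\text{or}\qquad d_G(x)\le2Kf_+(x).\tag{10}$$

We check that $T_G(0)=L$. Since $G$ has no isolated points, $T_G(0)\subseteq L$ contains a nonzero vector. The case $\dim L=1$ is covered by assumption, so let $\dim L\ge2$. By (4) and (10), the continuous function $d_G(x)/\|x\|$ takes values in $[0,1/2]\cup\{1\}$ on a small punctured ball of $L$. This punctured ball is connected, and the function is not identically $1$ because $T_G(0)\ne\{0\}$. So the second alternative in (10) holds throughout it, and (4) gives $T_G(0)=L$.

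If $\kappa(0)=\infty$, there are $x_k\to0$ with $d_G(x_k)>kf_+(x_k)$ and $x_k/\|x_k\|\to h$. By (4), $h\in L$. By (10), the origin is a nearest point of $G$ to $x_k$ for large $k$. Therefore $x_k$ is polar to $T_G(0)=L$, and so is $h$. This contradicts $\|h\|=1$. □

Observe that (ACQ) is a consequence of Theorem 1, and not an assumption, unless $L$ is a line.

*Example 1.* Let $\varphi\in\mathcal C^1(\mathbb R^2)$ be positive on the open positive quadrant, with $\varphi(0)=0$ and $\nabla\varphi(0)=0$. Consider

$$g(x)=(-x_3,\ x_3-\varphi(x_1,x_2),\ -x_1,\ -x_2).$$

The only set with $0\in\operatorname{ri}D(S)$ is $S=\{1,2\}$, and it is not the active set of any feasible point. As $0\in G$ and $L=\mathbb R^2_+\times\{0\}$, the system is calm.

For $\varphi=x_1x_2$, condition (2) fails because $\{1,2,4\}\in\mathcal J$. The multiplier $(1,1,0,0)$ annihilates the gradients at $0$, and $g_1,g_2$ are both positive at $(s,-s^2,-s^3/2)$ for $s>0$. Hence quasi-normality, its directional version [2] and the first order condition of [5] all fail. So does the condition of [1], since the rank of $\{\nabla g_1,\nabla g_2\}$ is not locally constant.

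### 3.2. Non-calm systems with prescribed data

Objects associated with a second system $\tilde g$ carry a tilde.

**Proposition 1.** *If $g$ violates (B), then some non-calm system has the same data.*

*Proof.* The idea is to stretch certain boundary points into flat pieces and to cut holes into these pieces, without creating new active sets.

Let $S\in\mathcal J$ with $0\in\operatorname{ri}D(S)$. Put $E:=\operatorname{span}D(S)$, and let $\Pi$ be the orthogonal projection onto $E^\perp$. For some $b>0$ we have $\max_{t\in S}\langle a_t,w\rangle\ge3b\|w\|$ for all $w\in E$.

Choose points $p_j\in(\operatorname{bd}F)\setminus\{0\}$, with norms strictly decreasing to $0$, such that every member of $\mathcal J$ is a cluster point of $(I(p_j))$. Take a subsequence whose active sets converge to $S$, and let $(z_k)$ consist of every second term of it. The active sets of the remaining $p_j$ still cluster at every member of $\mathcal J$. After dropping finitely many $z_k$, (3) gives

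$$\max_{t\in I(z_k)}g(z_k+w,t)\ge b\|w\|\qquad(w\in E,\ \|w\|\le\|z_k\|).\tag{11}$$

Put $\delta_k:=1/k+\max_{t\in I(z_k)}d_S(t)$, so that $\delta_k\to0$. Choose continuous functions $\omega_k:T\to[0,1]$ equal to $0$ where $d_S\le\delta_k$ and to $1$ where $d_S\ge2\delta_k$. Choose $0<\rho_k\le\|z_k\|/(k+1)$ so small that the balls $B_k:=\mathbb B(z_k,\rho_k)$ are disjoint, contain none of the remaining $p_j$, and satisfy

$$g(x,t)+\rho_k\|a_t\|<0\qquad(x\in B_k,\ d_S(t)\ge\delta_k).\tag{12}$$

Let $\zeta\ge0$ be a $\mathcal C^\infty$ function that is positive exactly for $0<\|\xi\|<1/2$. For $x\in B_k$ and $\xi:=(x-z_k)/\rho_k$, define

$$\Theta(x):=x-\chi(\xi)\,\Pi(x-z_k),$$

$$\tilde g(x,t):=g(\Theta(x),t)+\omega_k(t)\langle a_t,x-\Theta(x)\rangle+\rho_k^2\zeta(\xi).$$

Outside the balls, put $\Theta(x):=x$ and $\tilde g:=g$. Then $\Theta(B_k)\subseteq B_k$ and $\|x-\Theta(x)\|\le\rho_k$ on $B_k$. The Jacobians $\nabla\Theta$ are uniformly bounded, and $\mathrm{Id}-\nabla\Theta$ has range in $E^\perp$. On $B_k$, therefore,

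$$\nabla_x\tilde g(x,t)-a_t=\nabla\Theta^T\big(\nabla_xg(\Theta(x),t)-a_t\big)-(1-\omega_k(t))(\mathrm{Id}-\nabla\Theta)^T\Pi a_t+O(\rho_k).$$

Since $\Pi a_t=0$ on $S$, the right-hand side tends to $0$ uniformly in $x\in B_k$ and $t\in T$. Also $\tilde g(x,t)\to g(0,t)$ uniformly as $x\to0$. By the mean value theorem, $\tilde g$ is a system with the same values and gradients at $0$ as $g$.

If $0<\|x-z_k\|<\rho_k/2$, then $\Theta(x)\in z_k+E$ and the $\zeta$-term is positive, so $x\notin\tilde F$ by (11). At all points outside these punctured balls, (12) shows that

$$x\in\tilde F\iff\Theta(x)\in F,\qquad\tilde I(x)=I(\Theta(x)).\tag{13}$$

Thus each $z_k$ is isolated in $\tilde F$, and $\tilde g$ is not calm by Lemma 1.4.

The sets $F$ and $\tilde F$ agree outside the balls and both contain the centers. As $\rho_k=o(\|z_k\|)$, they have the same contingent cone at $0$. The remaining $p_j$ show that $\mathcal J\subseteq\tilde{\mathcal J}$.

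For the reverse inclusion it suffices, by (13), to prove that $\Theta(x)\in\operatorname{bd}F$ for every $x\in(\operatorname{bd}\tilde F)\setminus\{0\}$. If $\|x-z_k\|\le\rho_k/2$ for some $k$, then (11) forces $\Theta(x)=z_k$. Otherwise $\tilde F=\Theta^{-1}(F)$ near $x$, so $\Theta(x)$ cannot be interior to $F$. □

**Proposition 2.** *If $g$ satisfies (A) and violates (C), then some non-calm system has the same data.*

*Proof.* By assumption, $0\in D(S)$ for all $S\in\mathcal J$, and $D(S_0)\subseteq L^\perp$ for some $S_0\in\mathcal J$. By Lemma 1.2, $L\ne\{0\}$.

We choose $S_k\in\mathcal J$ and unit vectors $h_k\in L$ orthogonal to $D(S_k)$ as follows. For odd $k$, let $S_k=S_0$, and let the $h_k$ cluster at every unit vector of $L$. For even $k$, let the $S_k$ cluster at every member of $\mathcal J$, and take $h_k$ from Lemma 1.2. Put

$$z_k:=2^{-k}h_k,\qquad m_k(t):=\big(g(0,t)+\langle a_t,z_k\rangle\big)_++4^{-k}d_{S_k}(t).$$

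Then $m_k=0$ on $S_k$, and $\max_tm_k(t)=o(2^{-k})$ by (3) and (4). The functions $\chi_k(x):=\chi(2^{k+2}(x-z_k))$ have disjoint supports. Let $\psi\ge0$ be a $\mathcal C^\infty$ function with zero set $Z:=\{0,z_1,z_2,\dots\}$, and define

$$\tilde g(x,t):=g(0,t)+\langle a_t,x\rangle+\psi(x)-\sum_k\chi_k(x)m_k(t).$$

The estimate for $m_k$ shows that $\tilde g$ is a system with the same values and gradients at $0$ as $g$. Furthermore,

$$\tilde g(z_k,t)=\min\{0,\ g(0,t)+\langle a_t,z_k\rangle\}-4^{-k}d_{S_k}(t),$$

so $z_k$ is feasible with active set $S_k$. For $x\notin Z$, choose $k$ such that $\chi_j(x)=0$ for all $j\ne k$. Since $0\in D(S_k)$,

$$\max_{t\in S_k}\tilde g(x,t)=\max_{t\in S_k}\langle a_t,x\rangle+\psi(x)>0.$$

Hence $\tilde F=Z$, which gives $T_{\tilde F}(0)=L$ and $\tilde{\mathcal J}=\mathcal J$. By Lemma 1.4, $\tilde g$ is not calm. □

### 3.3. The optimal criterion

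**Theorem 2.** *If the data of a system force calmness, then (A), (B) and (C) hold. If $L$ is not a line, the converse is true as well.*

*Proof.* Calmness implies (A), so necessity follows from Propositions 1 and 2.

Conditions (A)–(C) and the cone $L$ depend only on the data. For the converse it is therefore enough to show that $g$ is calm. If $L=\{0\}$, this follows from (4). Otherwise, by Theorem 1, we only need $0\in G$.

If $0\notin D(S)$ for some $S\in\mathcal J$, then $0\in G$ by Lemma 1.3. Suppose instead that no $S\in\mathcal J$ satisfies $D(S)\subseteq L^\perp$. Take a unit vector $h\in\operatorname{ri}L$. By (A), there are $z_k\to0$ in $F\setminus\{0\}$ with $z_k/\|z_k\|\to h$. If infinitely many of them were boundary points, Lemma 1.2 would give $S\in\mathcal J$ with $\langle a_t,h\rangle=0$ for $t\in S$. A linear function that is nonpositive on $L$ and vanishes at a point of $\operatorname{ri}L$ vanishes on $L$. This would mean $D(S)\subseteq L^\perp$. Hence $z_k\in\operatorname{int}F$ for large $k$, and $0\in G$. □

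*Remark 1.* If $L$ is a line, split $\mathcal J=\mathcal J_+\cup\mathcal J_-$ according to the limit of $z_k/\|z_k\|$. Assume (A), (B), and that each of $\mathcal J_+,\mathcal J_-$ is empty or has a member with $0\notin D(S)$. The last proof, applied to each half-line, gives $T_G(0)=L$ and hence calmness. In particular, criterion (2) is recovered in all cases.

*Remark 2.* Optimality refers to the class of systems defined in Section 1. For finite $T$ this is the class of [6, Theorem 3]. For infinite $T$ it is larger than that of [6, Theorem 4]. We do not claim optimality within smoother classes.

*Example 2.* Condition (C) does not follow from (A) and (B). For $g(x)=(-x_3,\ x_3-x_1^2-x_2^2,\ x_3^2)$, one has $F=L=\mathbb R^2\times\{0\}$ and $\mathcal J=\{\{1,3\}\}$, so (A) and (B) hold. At $x=(s,0,s^2)$, however, $d_F(x)=s^2$ and $f(x)=s^4$.

## 4. Two obstructions

### 4.1. Undecidability when the linearized cone is a line

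The data do not record the splitting used in Remark 1. We show that asking whether all of $\mathcal J$ can occur along a single half-line encodes the word problem for groups.

Let $Y$ be a finite connected simplicial complex, regarded as a family of nonempty subsets of its vertex set $V$. Let $|Y|$ be its geometric realization. Let $P,Q\subseteq Y$ be two edge arcs that join distinct vertices $\alpha,\beta$ and together form a simple closed curve $\Gamma$.

We associate data with $(Y,P,Q)$ as follows. Let $n=3$, write $x=(\tau,y,w)$, and let $T$ be the disjoint union of $V$ and $\{1,2,3,4\}$. We write $g_t$ for $g(\cdot,t)$. All values at $0$ are zero, and

$$a_v=(0,0,1)\ \ (v\in V),\quad a_1=(0,-1,1),\quad a_2=(0,1,1),\quad a_3=(0,0,-1),\quad a_4=0.$$

Then $L$ is the $\tau$-axis, and we prescribe $T_F(0)=L$. The family $\mathcal J$ consists of

$$\begin{gathered}\sigma\ \ (\sigma\in Y),\qquad\{1\}\cup\sigma\ \ (\sigma\in P),\qquad\{2\}\cup\sigma\ \ (\sigma\in Q),\qquad\{1,2,\alpha\},\quad\{1,2,\beta\},\\ \{1\},\quad\{2\},\quad\{3,4\},\quad\{1,3,4\},\quad\{2,3,4\}.\end{gathered}\tag{14}$$

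For the last three sets, $0$ is a vertex of the segment or triangle $D(S)$. For all others, $0\notin D(S)$. Thus (A)–(C) hold.

**Theorem 3.** *These data belong to a calm $\mathcal C^\infty$ system. They force calmness if and only if $\Gamma$ is not null-homotopic in $|Y|$. If $\Gamma$ is null-homotopic, they also belong to a non-calm $\mathcal C^\infty$ system.*

*Proof. Step 1: a construction.* Let $p\ge0$ be a $\mathcal C^\infty$ function on $\mathbb R$ with zero set $\{0\}\cup\{\pm1/k\mid k\ge1\}$. Put $R:=\{(\tau,y)\mid|y|\le p(\tau)\}$. Call the points $(\pm1/k,0)$ *nodes*. The part of $R$ between two consecutive nodes is a topological disc. Label each node by $\alpha$ or $\beta$.

We look for a continuous map $\pi:R\setminus\{0\}\to|Y|$ that sends each node to its label and has the following properties on each disc:

- the open boundary arc $y=-p(\tau)$ is mapped onto $|P|$;
- the open boundary arc $y=p(\tau)$ is mapped onto $|Q|$;
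- the image of the interior contains the barycenters of all simplices.

For $\tau\ge1$ and for $\tau\le-1$ we take $\pi$ constant.

Suitable maps on the boundary arcs always exist. Since $|P|$ and $|Q|$ are contractible, the resulting loop is null-homotopic if the two labels agree. If they differ, it is homotopic to $\Gamma$ up to orientation. A null-homotopic loop extends to the disc. To obtain the third property, make the extension constant on a small interior disc, and replace it there by a radial map along a path through all barycenters. Thus $\pi$ exists if consecutive labels always agree, and it exists for every labeling if $\Gamma$ is null-homotopic.

Given $\pi$, let $\sigma(\tau,y)\in Y$ be the set of vertices at which the barycentric coordinates of $\pi(\tau,y)$ are maximal. The sets

$$C_v:=\{0\}\cup\{(\tau,y)\in R\setminus\{0\}\mid v\in\sigma(\tau,y)\}$$

are closed and cover $R$. Choose $\mathcal C^\infty$ functions $q_v\ge0$ on $\mathbb R^2$ with zero sets $C_v$, and put

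$$g_v=w-q_v(\tau,y),\quad g_1=w-y-p(\tau),\quad g_2=w+y-p(\tau),\quad g_3=-w-\tau^2,\quad g_4=-g_3^2.$$

The values and gradients at $0$ are as prescribed. If $w>0$ and $g_1,g_2\le0$, then $(\tau,y)\in R$, so some $g_v$ is positive. Therefore

$$F=\{(\tau,y,w)\mid-\tau^2\le w\le0,\ |y|\le p(\tau)-w\},\qquad T_F(0)=T_G(0)=L.$$

Let $\tau\ne0$. The boundary points with $w<0$ produce exactly the sets in the second line of (14). At $w=0$, the active set is $\sigma(\tau,y)$, together with $1$ if $y=-p(\tau)$ and with $2$ if $y=p(\tau)$. By the properties of $\pi$, the family $\mathcal J$ equals (14), provided that both labels occur arbitrarily close to $0$.

*Step 2: the two systems.* Label all nodes with $\tau>0$ by $\alpha$ and all nodes with $\tau<0$ by $\beta$. Step 1 gives a $\mathcal C^\infty$ system with the prescribed data. It is calm by Theorem 1.

Now let $\Gamma$ be null-homotopic. Let the labels alternate for $\tau>0$, so that this side alone produces all of (14). Take a $\mathcal C^\infty$ function $\theta\ge0$ that is positive exactly on $(0,\infty)$, and replace $g_4$ by

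$$-\theta(\tau)g_3^2+\theta(-\tau)\big(g_3^2+y^2+p(\tau)\big).$$

The feasible points with $\tau\ge0$ and their active sets do not change. For $\tau<0$, only the isolated points $(-1/k,0,-1/k^2)$ remain, each with active set $\{3,4\}$. So the data are as prescribed, and the system is not calm by Lemma 1.4.

*Step 3: a non-calm system yields a null-homotopy.* Let $g$ be any non-calm system with these data. By Lemma 1.3, $0\in G$. By Theorem 1, $T_G(0)\ne L$. Hence $\tau$ has a fixed strict sign on $G\setminus\{0\}$ near $0$. Again by Lemma 1.3, there are points $z^\alpha,z^\beta\in G\setminus\{0\}$, arbitrarily close to $0$, with active sets $\{1,2,\alpha\}$ and $\{1,2,\beta\}$. The closed interval $H$ between their first coordinates $\tau_\alpha,\tau_\beta$ does not contain $0$.

By the implicit function theorem, for $i\in V\cup\{1,2\}$ the function $g_i$ has the sign of $w-\gamma_i(\tau,y)$ near $0$, where $\gamma_i$ is $\mathcal C^1$ and $\gamma_i(0)=0$. At $0$, the $y$-derivatives of $\gamma_1,\gamma_2,\gamma_v$ are $1,-1,0$, respectively. Put $\gamma:=\min_{v\in V}\gamma_v$. Near $0$, the functions

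$$\gamma_1-\gamma,\qquad\gamma-\gamma_2,\qquad\gamma_1-\gamma_2$$

increase in $y$ at rate at least $1/2$. For small $\tau$ they have unique small zeros $y_1(\tau)$, $y_2(\tau)$, $y_0(\tau)$, which are continuous and vanish at $\tau=0$. The third function is the sum of the other two. So $y_0$ lies between $y_1$ and $y_2$, and strictly so if these differ. Consider

$$\Delta:=\{(\tau,y)\mid\tau\in H,\ \min\{y_1,y_0\}\le y\le\max\{y_2,y_0\}\},\qquad X(\tau,y):=(\tau,y,\min\{\gamma_1,\gamma_2,\gamma\}).$$

The set $\Delta$ is compact and connected, and the constraints in $V\cup\{1,2\}$ hold on $X(\Delta)$. There are two kinds of sections of $\Delta$:

- If $y_1(\tau)\le y_2(\tau)$, the section is $[y_1,y_2]$. Some $v\in V$ is active at each of its points. Constraint $1$ is active at $y_1$, and constraint $2$ at $y_2$.
- If $y_1(\tau)>y_2(\tau)$, the section is $\{y_0\}$. There $1$ and $2$ are active, and no $v\in V$ is.

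We take $z^\alpha,z^\beta$ so close to $0$ that every boundary point of $F$ in $X(\Delta)$ has its active set in (14). Each feasible point of $X(\Delta)$ is such a boundary point, because it has an active constraint with nonzero gradient. Its active set meets $V$ or contains $\{1,2\}$, so by (14) it contains neither $3$ nor $4$. Thus $\{\xi\in\Delta\mid X(\xi)\in F\}$ is open and closed in $\Delta$. It is nonempty since $z^\alpha\in X(\Delta)$. Hence $X(\Delta)\subseteq F$. As $\{1,2\}\notin\mathcal J$, sections of the second kind do not occur.

Map $[0,1]^2$ onto $\Delta$ by

$$\tau=(1-s_1)\tau_\alpha+s_1\tau_\beta,\qquad y=(1-s_2)y_1(\tau)+s_2y_2(\tau),$$

and regard $\gamma_v,\gamma$ as functions on the square. By (14), the set $\{v\mid\gamma_v=\gamma\}$ is always a simplex of $Y$. It belongs to $P$ for $s_2=0$ and to $Q$ for $s_2=1$. Since $y_1=y_2$ at $\tau_\alpha$ and at $\tau_\beta$, it equals $\{\alpha\}$ for $s_1=0$ and $\{\beta\}$ for $s_1=1$.

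For small $\delta>0$, the sets $\{v\mid\gamma_v<\gamma+\delta\}$ have the same properties. Indeed, along a convergent sequence of points with $\delta\to0$, they are eventually contained in the set $\{v\mid\gamma_v=\gamma\}$ at the limit, and the square and its sides are compact.

Normalize the weights $(\gamma+\delta-\gamma_v)_+$ to have sum one, and use them as barycentric coordinates. This gives a continuous map $[0,1]^2\to|Y|$. It is a homotopy, with fixed end points $\alpha$ and $\beta$, from a path in $|P|$ to a path in $|Q|$. Hence $\Gamma$ is null-homotopic. □

**Corollary 1.** *Consider the data of calm finite $\mathcal C^\infty$ systems in $\mathbb R^3$ that satisfy $g(0,\cdot)=0$, $a_t\in\{0,\pm1\}^3$ and (A)–(C). No algorithm accepts exactly those among them that force calmness, even if it is allowed to run forever on the others.*

*Proof.* By the Novikov–Boone theorem ([13, Chapter 12]), some finitely presented group has an unsolvable word problem. Its trivial words are recursively enumerable, so its nontrivial words are not. Fix a finite connected simplicial complex $Y_0$ with this fundamental group, and closed edge paths representing the generators.

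From a word, compute a closed edge path $v_0,\dots,v_m=v_0$ with $m\ge3$ representing it. Add new vertices $u_i$ and the triangles $\{u_i,v_i,v_{i+1}\}$ and $\{u_i,u_{i+1},v_{i+1}\}$, with indices modulo $m$. The resulting complex $Y$ collapses onto $Y_0$. The $u_i$ form a simple closed curve $\Gamma$ that is freely homotopic to the given path. Split $\Gamma$ into two arcs $P,Q$. By Theorem 3, the associated data are of the stated kind, and they force calmness exactly when the word is nontrivial. □

Consequently, every correct algorithmic test for calmness that reads only the data misses some data that do force calmness.

### 4.2. Unions of polyhedra

For a constraint $g(x)\in\Lambda=\bigcup_j\Lambda_j$ with finitely many convex polyhedra $\Lambda_j$, [6, Theorem 2] asserts calmness under (ACQ) and the condition $N\cap\ker\nabla g(0)^T=\{0\}$. Here $N$ runs through the cones $N_{\Lambda_j}(g(z))$ that occur at boundary points $z\ne0$ of $g^{-1}(\Lambda)$ arbitrarily close to $0$. It is natural to try to weaken this condition as in Section 3. However, it is already insufficient.

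*Example 3.* Let

$$g(x_1,x_2)=(x_2,\ x_2-x_1^2,\ x_1^4),\qquad\Lambda_1=\mathbb R_-\times\mathbb R^2,\qquad\Lambda_2=\mathbb R\times\{0\}\times\{0\}.$$

Then $g^{-1}(\Lambda_2)=\{0\}$, and the feasible set is $\mathbb R\times\mathbb R_-$. The vector $\nabla g(0)h=(h_2,h_2,0)$ lies in $T_\Lambda(0)=\Lambda$ exactly when $h_2\le0$, so (ACQ) holds. The only cone to be tested is $N=\mathbb R_+\times\{0\}\times\{0\}$, and it meets $\ker\nabla g(0)^T$ only at $0$. Nevertheless, $x=(s,s^2)$ has distance $s^2$ from the feasible set, while $d_\Lambda(g(x))\le s^4$. So calmness fails.

The gap in [6] lies in the use of identity (16), which discards the polyhedra not containing $g(z)$. It is valid only on a neighborhood of $z$, and this neighborhood may shrink as $z\to0$. The difficulty does not arise for a single polyhedron, so Theorems 3 and 4 of [6] are unaffected.

## References

1. Andreani, R., Haeser, G., Schuverdt, M.L., Silva, P.J.S.: Two new weak constraint qualifications and applications. SIAM J. Optim. **22**, 1109–1135 (2012)
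2. Bai, K., Ye, J.J., Zhang, J.: Directional quasi-/pseudo-normality as sufficient conditions for metric subregularity. SIAM J. Optim. **29**, 2625–2649 (2019)
3. Camacho, J.: Calmness modulus of parameterized convex constraint systems: exact closed-form formulas via second-order admissibility. arXiv:2611.06224 (2026)
4. Cánovas, M.J., Henrion, R., López, M.A., Parra, J.: Outer limit of subdifferentials and calmness moduli in linear and nonlinear programming. J. Optim. Theory Appl. **169**, 925–952 (2016)
5. Gfrerer, H.: First order and second order characterizations of metric subregularity and calmness of constraint set mappings. SIAM J. Optim. **21**, 1439–1474 (2011)
6. Henrion, R., Outrata, J.V.: Calmness of constraint systems with applications. Math. Program. **104**, 437–464 (2005)
7. Klatte, D., Kummer, B.: Optimization methods and stability of inclusions in Banach spaces. Math. Program. **117**, 305–330 (2009)
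8. Kummer, B.: Inclusions in general spaces: Hoelder stability, solution schemes and Ekeland's principle. J. Math. Anal. Appl. **358**, 327–344 (2009)
9. Lee, J.M.: Introduction to Smooth Manifolds, 2nd edn. Springer, New York, 2013
10. Li, M.H., Meng, K.W., Yang, X.Q.: On error bound moduli for locally Lipschitz and regular functions. Math. Program. **171**, 463–487 (2018)
11. Minchenko, L., Tarakanov, A.: On error bounds for quasinormal programs. J. Optim. Theory Appl. **148**, 571–579 (2011)
12. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton, 1970
13. Rotman, J.J.: An Introduction to the Theory of Groups, 4th edn. Springer, New York, 1995
14. Zheng, X.Y., Ng, K.F.: Calmness for L-subsmooth multifunctions in Banach spaces. SIAM J. Optim. **19**, 1648–1673 (2009)
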